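\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}:}
\newcommand{\defn}[1]{\underline{#1}}

\newtheorem{intf}{Interference Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\def\calC{{\mathcal{C}}}
\def\calL{{\mathcal{L}}}
\newcommand{\ourprob}{\textsc{Connectivity Scheduling}}
\newcommand{\steinerprob}{\textsc{Steiner Connectivity Scheduling}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SUBEXP}{\mathrm{SUBEXP}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Spanning Trees With Pairwise Conflicts:\\
Tight Inapproximability at Inductive Independence Two, Under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{titlepage}
\maketitle

\begin{abstract}
In {\ourprob}, we are given a graph of available links on $n$ nodes and a conflict graph on the links. The task is to choose a spanning tree whose links can be colored with few colors. Halld\'orsson, Kortsarz, Mitra and Tonoyan gave an $O(\rho\log n)$-approximation, where $\rho$ is the inductive independence of the conflict graph. Their lower bounds explain the factor $\rho$, but say nothing about the logarithm, which is all that remains when $\rho$ is constant.

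We show that nearly all of the logarithm is necessary, already for ordinary (unweighted) conflict graphs with $\rho=2$. Unless NP has subexponential-time algorithms, and in particular under the Exponential Time Hypothesis (ETH), every polynomial-time algorithm has ratio $\Omega(\log n/\log\log n)$. This holds even when the conflict graph is perfect, the link graph is outerplanar of maximum degree three, and some spanning tree has no conflicts at all. Known rounding methods match the bound. Thus, under the same assumption, the best ratio for ordinary conflict graphs is $\Theta(\log n/\log\log n)$ for every constant $\rho\ge 2$. The best earlier lower bound we know of for constant $\rho$ is $\Omega(\log\log n)$.

We also deduce from a recent theorem on shortest paths that, under the same assumption, the multicast and directed versions have no $O(\log n)$-approximation for constant $\rho$.
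\end{abstract}

\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

Connecting a wireless network involves two decisions: which links to use, and when each of them may transmit. Links that interfere must be given different time slots, and the fewer slots a spanning tree needs, the more traffic it can carry.

Halld\'orsson, Kortsarz, Mitra and Tonoyan \cite{HKMT18,HKMT21} formulated this task without reference to geometry, as the {\ourprob} problem. In full generality it contains graph coloring. Their main finding is that a single property of the conflicts makes it tractable: if the conflict graph has \emph{inductive independence} $\rho$, then a greedy algorithm is an $O(\rho\log n)$-approximation. The standard interference models all have constant $\rho$.

They also show that the ratio must grow almost linearly with $\rho$, using instances where $\rho$ is polynomial in $n$. This leaves the regime that motivates the parameter unresolved:
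\begin{quote}
\emph{When $\rho$ is constant, how much of the factor $\log n$ can be removed?}
\end{quote}
There are reasons to hope that all of it can. The logarithm arises from a set cover argument, and the subproblem solved in each round, finding a largest conflict-free forest, has an $O(\rho)$-approximation \cite{HKMT18}. Moreover, when conflicts are pairwise, any \emph{given} tree can be colored within a factor $\rho$ of its optimum, although repeatedly extracting independent sets can lose a logarithm there too.

\mypar{Our Results}
We find that at most a factor $O(\log\log n)$ can be removed. Assuming that NP does not have subexponential-time algorithms, {\ourprob} is hard to approximate within $c\log n/\log\log n$, for some constant $c>0$, on ordinary conflict graphs with $\rho=2$ (Thm.~\ref{thm:main}). Known techniques give a matching upper bound, so this determines the approximability for ordinary conflict graphs, up to a constant factor, for every constant $\rho\ge2$. The same reduction rules out ratio $\log^{1-\epsilon}n$ unless NP has quasi-polynomial-time algorithms, and every constant ratio unless $\mathrm{P}=\NP$.

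The difficulty lies entirely in choosing the tree. In our instances, first-fit colors every set of links optimally, and the link graph is just a chain of ladders. The lower bounds also extend to complete link graphs, and to instances where links sharing a node always conflict. The conflict graphs are not geometric, however, and we make no claim about spanning trees in the disk or SINR models.

As a supplement, we observe that the multicast (Steiner) and directed versions are harder to approximate, by nearly another logarithmic factor, again assuming that NP does not have subexponential-time algorithms. This is a short deduction from a theorem of Carlson, Makarychev and Mosenzon \cite{CMM26}. It implies that, under this assumption, the logarithmic multicast guarantee stated in \cite{HKMT18} cannot hold.

\mypar{Definitions}
An instance consists of a simple connected \defn{link graph} $\calL=(V,L)$, with $n=|V|$, and a \defn{conflict graph} $\calC$ with vertex set $L$. A solution is a spanning tree $T$ of $\calL$ with a proper coloring of $\calC[T]$. Colors are also called \defn{slots}, and $\OPT$ is the least number of them in any solution. We write $\chi(G)$ for the chromatic number of a graph $G$.

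An ordering $\prec$ of $L$ is given with the instance. The \defn{post-neighbors} of a link $e$ are its neighbors in $\calC$ that follow it in the ordering; we denote their set by $N^+(e)$. The conflict graph is \defn{$\rho$-inductive independent} if no $N^+(e)$ contains an independent set of more than $\rho$ links. It is \defn{$\eta$-simplicial} if each $N^+(e)$ is a union of at most $\eta$ cliques, in which case it is also $\eta$-inductive independent.

The model of \cite{HKMT18} also allows \emph{fractional} conflicts, given by weights on pairs of links. An ordinary graph becomes a special case by giving weight $2$ to each conflicting pair, which multiplies $\rho$ by $4$ in their normalization. Our lower bounds therefore apply in that model as well.

Let $\SUBEXP=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, where $N$ is the input length. ETH implies $\NP\not\subseteq\SUBEXP$. Algorithms are deterministic, logarithms are natural, and approximation ratios need only hold for sufficiently large inputs.

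\mypar{Related Work}
Inductive independence originates in \cite{AADK02} and was developed by Ye and Borodin \cite{YB12}. Hoefer, Kesselheim and V\"ocking \cite{HKV14} applied it to wireless interference.

The closest earlier lower bound is due to Chuzhoy and Naor \cite{CN06}. In discrete machine minimization, each job chooses one interval from a list, and the maximum overlap is to be minimized. They show that this is $\Omega(\log\log n)$-hard to approximate unless $\NP\subseteq\mathrm{DTIME}(N^{O(\log\log\log N)})$. Turning each list into a cut of the link graph makes this a case of {\ourprob} with $\rho=1$. We know of no stronger published bound for any constant $\rho$. Ours is exponentially larger, but it needs $\rho=2$ and a stronger complexity assumption. For general graphs, choosing one vertex from each list so as to minimize the chromatic number is known as selective coloring \cite{DMPR14}.

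In the min-max spanning tree problem, one minimizes the largest of $d$ linear costs. Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} give an $O(\log d/\log\log d)$-approximation, and Kasperski and Zieli\'nski \cite{KZ11} show $\log^{1-\epsilon}d$-hardness unless NP has quasi-polynomial-time algorithms. That hardness does not carry over directly. An edge contributes to many costs, so turning each cost into a clique gives no bound on $\rho$.

Our reduction borrows several general ideas. Creating new jobs for every inconsistent combination of earlier choices, layer by layer, is the approach of \cite{CN06}. Graph coloring has served as a starting point for the hardness of vector scheduling \cite{CK04,S21}. Unfolding all plays of a coloring game into one graph is the method of game graphs of Krawczyk and Walczak \cite{KW17}. The ingredient we add is a \emph{waiver} rule, which lets each layer make progress by looking at just two choices.

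\mypar{Outline of the paper}
Sec.~\ref{sec:upper} records the upper bound that follows from known methods. The reduction is given in Sec.~\ref{sec:reduction}, and the lower bounds are derived from it in Sec.~\ref{sec:hardness}. Multicast and directed trees are treated in Sec.~\ref{sec:steiner}, and Sec.~\ref{sec:open} lists open problems.

\section{What Rounding Achieves}
\label{sec:upper}

For ordinary conflict graphs, the greedy bound can be improved slightly. It suffices to treat each post-neighborhood as a resource, as is done for Steiner trees in \cite{HKMT18}, and then to round as in \cite{CVZ}. We claim no novelty here, and give the argument only to show that our lower bound is tight.

We use deterministic pipage rounding \cite{CCPV11,HO14}, in the following form. Let $x$ be a point in the spanning tree polytope, and let $\Phi:[0,1]^L\to\mathbb{R}$ be efficiently computable and concave along each direction $\mathbf{1}_f-\mathbf{1}_g$, for $f,g\in L$. Then a spanning tree $T$ with $\Phi(\mathbf{1}_T)\le\Phi(x)$ can be found in polynomial time.

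\begin{proposition}
\label{prop:upper}
{\ourprob} on ordinary $\rho$-inductive independent conflict graphs, $\rho\ge1$, has a polynomial-time $O(\rho\log n/\log\log n)$-approximation.
\end{proposition}

\begin{proof}
By linear programming, find a point $x$ of the spanning tree polytope that minimizes $z=\max_e\sum_{f\in N^+(e)}x_f$. Each color class of an optimal solution has at most $\rho$ links in $N^+(e)$, so $z\le\rho\cdot\OPT$. Let $\lambda=\lceil\log n\rceil$ and
\[
\Phi(y)=\sum_{e\in L}\ \prod_{f\in N^+(e)}\bigl(1+(\lambda-1)y_f\bigr).
\]
Along a direction $\mathbf{1}_f-\mathbf{1}_g$, each product is a polynomial of degree at most two with non-positive quadratic coefficient, and hence is concave. Pipage rounding gives a tree $T$ such that, for every link $e$,
\[
\lambda^{|T\cap N^+(e)|}\le\Phi(\mathbf{1}_T)\le\Phi(x)\le n^2\exp(\lambda z).
\]
First-fit, applied to $T$ in the reverse of $\prec$, thus uses at most $1+(2\log n+\lambda\rho\cdot\OPT)/\log\lambda$ colors.
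\end{proof}

\section{Reduction from Graph Coloring}
\label{sec:reduction}

Call an instance \defn{restricted} if its link graph is outerplanar with maximum degree at most $3$, and its conflict graph is perfect and $2$-simplicial under the given ordering. We show that a coloring gap of order $k$ in an \emph{arbitrary} $N$-vertex graph can be transferred to a restricted instance of size $N^{O(k)}$.

\begin{theorem}
\label{thm:reduction}
Given a graph $G$ on $N\ge2$ vertices and integers $1\le q,k\le N$, one can construct in time $N^{O(k)}$ a restricted instance with $N\le n\le N^{12k}$ nodes, such that:
\begin{enumerate}
\item[(i)] If $\chi(G)\le q$, then $\OPT=1$.
\item[(ii)] From any spanning tree that does not contain $k+1$ pairwise conflicting links, one can compute in time $N^{O(k)}$ a proper coloring of $G$ with at most $4kq$ colors.
\end{enumerate}
\end{theorem}

We first build a conflict graph on a set of \defn{options}, which is partitioned into \defn{jobs}. A \defn{selection} is a set of options that contains at least one from each job. Options will later become links, and jobs will become cuts.

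The obvious attempt is to create a job for each vertex $x$ of $G$, with an option $(x,c)$ for each color $c$, and to let $(x,c)$ conflict with $(y,c)$ whenever $xy$ is an edge. This gives no control over $\rho$. We therefore leave such a clashing pair \emph{without} a conflict. Instead, we enter the pair into a record and pose a fresh copy of the coloring problem, whose options conflict with the recorded ones. This is done for every pair that might clash, and is repeated recursively.

A proper coloring may well use one member of a recorded pair, and it should not be penalized for that. Each new option may therefore \emph{waive} its conflict with one recorded option. We count two options as clashing only if they also agree on the waiver, and in that case they \emph{replace} the waived option in the record. A selection that follows a proper coloring then never holds more than one option of any record. If $\chi(G)$ is large, on the other hand, clashes are unavoidable, and each of them trades at most one recorded option for two.

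\mypar{The Conflict Graph}
We define a rooted tree of \defn{stages}. Each stage $s$ has a \defn{record} $K_s$, which is a set of options created at its ancestors. The root has depth $0$ and an empty record. Stages of depth $2k$ have no jobs and no children. For each stage $s$ of depth less than $2k$, we do the following.
\begin{itemize}
\item For each vertex $x$ of $G$, create a job whose options are
\[
(s,x,c,a),\qquad c\in\{1,\ldots,q\},\quad a\in K_s\cup\{\bot\}.
\]
We call $a$ the \defn{waiver} of the option; the symbol $\bot$ means that nothing is waived. The \defn{depth} of the option is that of $s$.

\item Make each option $(s,x,c,a)$ conflict with every option in $K_s\setminus\{a\}$.

\item For each edge $xy$ of $G$, each $c\in\{1,\ldots,q\}$ and each $a\in K_s\cup\{\bot\}$, create a child $s'$ of $s$ with record
\begin{equation}
\label{eq:record}
K_{s'}=\bigl(K_s\setminus\{a\}\bigr)\cup\bigl\{(s,x,c,a),\,(s,y,c,a)\bigr\}.
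\end{equation}
\end{itemize}
There are no other conflicts. In particular, options of equal depth never conflict. Let $\prec$ list the options from deepest to shallowest, with ties broken arbitrarily. Then
\begin{equation}
\label{eq:post}
N^+\bigl((s,x,c,a)\bigr)=K_s\setminus\{a\}.
\end{equation}

The first lemma says that a record is a clique with a matching removed.

\begin{lemma}
\label{lem:record}
Let $s$ be a stage of depth $t$.
\begin{enumerate}
\item[(a)] Options of $K_s$ that have different depths conflict.
\item[(b)] $K_s$ contains at most two options of each depth, and two options of $K_s$ of equal depth have the same stage and the same waiver.
\item[(c)] $|K_s|\le2t$, and if $t\ge1$ then $|K_s|\ge t+1$.
\end{enumerate}
In particular, $K_s$ is a union of at most two cliques.
\end{lemma}

\begin{proof}
We use induction on the depth, the root being trivial. Consider a child $s'$ of $s$, as in (\ref{eq:record}). The two new options are deeper than all options of $K_s$. They share their stage and waiver, and both conflict with all of $K_s\setminus\{a\}$. This preserves (a) and (b). The record grows by two if $a=\bot$, and by one otherwise. Since $\bot$ is the only waiver at the root, (c) follows. Finally, by (b) we can split $K_s$ into two sets, each with at most one option of each depth. By (a), these are cliques.
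\end{proof}

\begin{lemma}
\label{lem:structure}
The conflict graph is $2$-simplicial under $\prec$. For every set $S$ of options, first-fit in the reverse of $\prec$ colors $S$ with as many colors as the size of its largest clique. In particular, the graph is perfect.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:post}) and Lemma~\ref{lem:record}.

When first-fit reaches an option, its colored neighbors are exactly its post-neighbors in $S$. By (\ref{eq:post}), options of $S$ with the same stage and waiver therefore get the same color. Suppose that an option $o$ gets color $j$. Then it has post-neighbors $o_1,\ldots,o_{j-1}\in S$ with colors $1,\ldots,j-1$, and these lie in a common record. Since their colors differ, so do their depths, by Lemma~\ref{lem:record}(b). By Lemma~\ref{lem:record}(a), they form with $o$ a clique of size $j$.
\end{proof}

We now relate selections to colorings of $G$.

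\begin{lemma}
\label{lem:yes}
If $\chi(G)\le q$, then there is a conflict-free selection with exactly one option from each job.
\end{lemma}

\begin{proof}
Let $\varphi$ be a proper coloring of $G$ with colors $1,\ldots,q$. We build the selection $S$ from the root downwards, maintaining for each stage $s$ the invariant
\[
|S\cap K_s|\le1.
\]
Note that $S\cap K_s$ depends only on the choices made at proper ancestors of $s$. The invariant holds at the root.

Suppose that it holds at a stage $s$ of depth less than $2k$. Let $a_s$ be the unique option in $S\cap K_s$, or $\bot$ if there is none. For each vertex $x$, add $(s,x,\varphi(x),a_s)$ to $S$. Consider a child $s'$ of $s$, given by $xy$, $c$ and $a$.

If $a\ne a_s$, then neither of the two new options in (\ref{eq:record}) is selected, so $S\cap K_{s'}\subseteq S\cap K_s$. If $a=a_s$, then $S$ contains no option of $K_s\setminus\{a\}$. It also contains at most one of the two new options, since $\varphi(x)\ne\varphi(y)$. In both cases, the invariant holds at $s'$.

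An option selected at stage $s$ has post-neighborhood $K_s\setminus\{a_s\}$, which is disjoint from $S$. Hence $S$ is conflict-free.
\end{proof}

\begin{lemma}
\label{lem:no}
Given any selection $S$, one can find either $k+1$ pairwise conflicting options in $S$, or a proper coloring of $G$ with at most $4kq$ colors, in time polynomial in the size of the construction.
\end{lemma}

\begin{proof}
We walk down from the root, visiting only stages $s$ with $K_s\subseteq S$. The root has this property.

Suppose that we are at such a stage $s$, of depth $t<2k$. For each vertex $x$, pick an option $(s,x,c_x,a_x)\in S$. By Lemma~\ref{lem:record}(c), the map $x\mapsto(c_x,a_x)$ takes at most $q(2t+1)<4kq$ values. If it is a proper coloring of $G$, we are done. Otherwise, some edge $xy$ has $(c_x,a_x)=(c_y,a_y)$. Let $s'$ be the child given by $xy$, $c_x$ and $a_x$. Both of its new options are in $S$, so $K_{s'}\subseteq S$, and we move to $s'$.

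If the walk reaches a stage $s$ of depth $2k$, then $K_s\subseteq S$ has at least $2k+1$ options and is a union of two cliques, by Lemma~\ref{lem:record}. One of these cliques has at least $k+1$ options.
\end{proof}

It remains to supply the link graph.

\begin{proof}[Proof of Thm.~\ref{thm:reduction}]
Let $J_1,\ldots,J_p$ be the jobs. For each $J_i$, form a ladder: an upper and a lower path with $|J_i|$ nodes each, and a \defn{rung} between each pair of corresponding nodes. Identify the rungs with the options of $J_i$. For $i<p$, add a link from the last node of the lower path of $J_i$ to the first node of the upper path of $J_{i+1}$. The resulting graph $\calL$ consists of ladders joined by bridges. It is outerplanar and has maximum degree at most $3$.

Call the links other than rungs \defn{plain}. They have no conflicts, and we put them first in the ordering. By Lemma~\ref{lem:structure}, the instance is restricted.

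The plain links form node-disjoint paths $P_0,\ldots,P_p$ (possibly single nodes) that cover all the nodes, and the rungs of $J_i$ go between $P_{i-1}$ and $P_i$. Thus, the plain links together with one rung from each job form a spanning tree, and (i) follows from Lemma~\ref{lem:yes}. Also, $J_i$ is exactly the set of links leaving $P_0\cup\cdots\cup P_{i-1}$. The rungs of any spanning tree therefore form a selection, and (ii) follows from Lemma~\ref{lem:no}.

Finally, we bound the size. A stage of depth less than $2k$ has fewer than $4k$ possible waivers. It therefore has at most $\binom N2\cdot q\cdot4k\le N^5$ children and at most $N\cdot q\cdot4k\le N^5$ options. The number $m$ of options satisfies
\[
N\le m\le\sum_{t=0}^{2k-1}N^{5t}\cdot N^5\le2N^{10k},
\]
so $N\le n=2m\le N^{12k}$. The construction takes time $N^{O(k)}$.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hardness}

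We use the theorem of Zuckerman \cite{Z07}, which derandomizes a result of Feige and Kilian \cite{FK98}: for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of $N$-vertex graphs within $N^{1-\epsilon}$. We need only the ratio $\sqrt N$. Because this ratio is polynomial, we can take $k$ to be a power of $N$. Each level of the construction then multiplies the size by only $k^{O(1)}$, which is what makes the bound tight.

\begin{theorem}
\label{thm:main}
The following hold for {\ourprob} on restricted instances, and hence on ordinary conflict graphs with $\rho=2$. They hold even if the ratio is required only when $\OPT=1$.
\begin{enumerate}
\item[(a)] If $\NP\not\subseteq\SUBEXP$, then there is a constant $c>0$ such that no polynomial-time algorithm has ratio $c\log n/\log\log n$.
\item[(b)] If $\NP\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, then no polynomial-time algorithm has ratio $\log^{1-\epsilon}n$, for any fixed $0<\epsilon<1$.
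\item[(c)] If $\mathrm{P}\ne\NP$, then no polynomial-time algorithm has constant ratio.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be a polynomial-time algorithm with ratio $r(n)$, where $r$ is one of the three functions above. Each of them is non-decreasing for large $n$. Let $G$ be a graph on $N$ vertices, with $N$ large, and suppose that $k$ is a positive integer with
\begin{equation}
\label{eq:k}
r(N^{12k})\le k\le\sqrt N/4.
\end{equation}
For each $q=1,\ldots,N$, run $A$ on the instance of Thm.~\ref{thm:reduction}. Whenever it returns a solution with at most $k$ colors, extract a coloring of $G$ using (ii). For $q=\chi(G)$ we have $\OPT=1$ by (i), so $A$ does return such a solution. The best coloring found thus has at most $4k\chi(G)\le\sqrt N\chi(G)$ colors. This is a $\sqrt N$-approximation for graph coloring with running time $N^{O(k)}$. It remains to choose $k$. In each case, the second inequality of (\ref{eq:k}) will clearly hold for large $N$.

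For (c), take $k$ to be a large enough constant. The running time is polynomial.

For (b), take $k=\lceil(12\log N)^{1/\epsilon}\rceil$. Then
\[
r(N^{12k})=(12k\log N)^{1-\epsilon}\le k^{(1+\epsilon)(1-\epsilon)}\le k,
\]
and the running time is quasi-polynomial.

For (a), there must be some $0<\delta<1/2$ for which graph coloring has no $\sqrt N$-approximation in time $2^{O(N^\delta)}$. Otherwise, Zuckerman's polynomial-time reduction would place $\NP$ in $\SUBEXP$. Let $c=\delta/24$ and $k=\lceil N^{\delta/2}\rceil$. Then
\[
r(N^{12k})=c\cdot\frac{12k\log N}{\log(12k\log N)}\le c\cdot\frac{12k\log N}{(\delta/2)\log N}=k.
\]
The running time is $N^{O(k)}=2^{O(N^\delta)}$, contradicting the choice of $\delta$.
\end{proof}

Together with Prop.~\ref{prop:upper}, this gives the threshold.

\begin{corollary}
Assume $\NP\not\subseteq\SUBEXP$ and fix $\rho\ge2$. On ordinary $\rho$-inductive independent conflict graphs, {\ourprob} can be approximated in polynomial time within $O(\log n/\log\log n)$, but not within $o(\log n/\log\log n)$.
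\end{corollary}

\mypar{Complete Link Graphs and Incident Links}
Two features of the construction may look artificial for a wireless network: most node pairs are unavailable, and links that share a node may share a slot. Neither is needed.

\begin{corollary}
The three lower bounds of Thm.~\ref{thm:main}, under their respective assumptions and with a smaller constant $c$, also hold for instances where the link graph is complete, the conflict graph is $2$-simplicial, links that share a node always conflict, and $\OPT\le3$.
\end{corollary}

\begin{proof}
Take $k+1$ disjoint copies of the system of jobs and options, and build one chain of ladders from all their jobs. Add a conflict between any two links that share a node. Then add each missing node pair as an \defn{extra} link, which conflicts with all other links. There are at most $(k+1)N^{12k}\le N^{14k}$ nodes.

Order the plain links first, then the rungs from deepest to shallowest, and then the extra links. Extra links can be added to any clique, so we may ignore them when checking that the conflict graph is $2$-simplicial. The remaining neighbors of a plain link form one clique at each of its two endpoints. No two rungs share a node, so the remaining post-neighbors of a rung are still given by (\ref{eq:post}).

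If $\chi(G)\le q$, take all the plain links and, in each copy, the rungs given by Lemma~\ref{lem:yes}. These rungs need one slot. The plain links form disjoint paths and need at most two more. Hence $\OPT\le3$.

Conversely, let $T$ be a spanning tree scheduled in at most $k$ slots. It has at most $k$ extra links, and deleting them leaves at most $k+1$ components. If $j$ jobs have no rung in $T$, then deleting the extra links leaves at least $j+1$ components. Thus $j\le k$, and $T$ contains a selection for at least one of the $k+1$ copies. By Lemma~\ref{lem:no}, this selection yields a coloring of $G$ with at most $4kq$ colors.

The proof of Thm.~\ref{thm:main} now applies, with $3r(N^{14k})\le k$ in place of the first inequality of (\ref{eq:k}). We take $c=\delta/84$ in (a), and $k=\lceil(42\log N)^{1/\epsilon}\rceil$ in (b).
\end{proof}

\section{Multicast and Directed Trees}
\label{sec:steiner}

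In {\steinerprob}, the tree needs to span only a given set of terminals. The 2018 arXiv version of \cite{HKMT18} states an $O(\eta\log n)$-approximation for $\eta$-simplicial conflict graphs, with corollaries for the disk and SINR models. The proof invokes an algorithm of Bil\`o et al.\ \cite{Bilo17} for Steiner trees with vector costs. Makarychev, Ovsiankin and Tani \cite{MOT24} have since shown that the guarantee claimed in \cite{Bilo17} for shortest paths is incorrect. We note here that, assuming $\NP\not\subseteq\SUBEXP$, no other algorithm can restore these multicast bounds. The spanning tree algorithm of \cite{HKMT18} is not affected.

In the $\ell_\infty$-\textsc{Shortest Path} problem, each edge of a directed graph $H$ has a non-negative cost vector. The cost of an $s$--$t$ path is the largest coordinate of the sum of its vectors. Let $h(M)=\log^2M/(\log\log M)^4$. All the hardness in this section comes from the following result.

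\begin{theorem}[{\cite[Thm.~1.4 and its construction]{CMM26}}]
\label{thm:cmm}
If $\NP\not\subseteq\SUBEXP$, then $\ell_\infty$-\textsc{Shortest Path} has no polynomial-time $o(h(M))$-approximation on instances of size $M$, even when $H$ is series-parallel with terminals $s,t$ and all cost vectors are $0$--$1$.
\end{theorem}

Call a link in the plane \defn{near-unit} if its length is between $0.9$ and $1.1$. The \defn{density} of a set of links is the largest number of them that have an endpoint in a common unit square. We need only the following consequence of the sparse/dense assumption of \cite{HKMT18}. It holds in the disk and protocol models, and in the planar SINR model with pathloss exponent above $2$.

\begin{intf}
\label{intf:density}
The shortest schedule of a set of near-unit links of density $D$ has $\Theta(D)$ slots.
\end{intf}

\begin{corollary}
If $\NP\not\subseteq\SUBEXP$, then {\steinerprob} has no polynomial-time $o(h(n))$-approximation in any model satisfying Interference Assumption~\ref{intf:density}, even with two terminals and only near-unit links.
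\end{corollary}

\begin{proof}
Take an instance from Thm.~\ref{thm:cmm}, with edges $f_1,f_2,\ldots$ and coordinates $1,\ldots,d$. We may assume that no $s$--$t$ path has cost $0$, as this is easily tested. Number the vertices of $H$ as $d+1,\ldots,d'$, and place vertex $u$ at the point $(0,u)$.

For an edge $f_j=uv$, let $R_j$ consist of $u$, $v$, and the coordinates in which $f_j$ has cost $1$. The \defn{comb} of $f_j$ is the subtree of the integer grid formed by the segment from $(j,1)$ to $(j,d')$ and the segments from $(0,i)$ to $(j,i)$, for $i\in R_j$. Take a walk in the comb from $(0,u)$ to $(0,v)$ that visits all its grid points and uses each grid edge at most twice. Replace $f_j$ by a path of links that follows this walk, using a new node for each intermediate step. Move each node by less than $0.05$ so that positions are distinct. This gives a link graph of polynomial size with near-unit links. The terminals are $s$ and $t$.

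Since $H$ is series-parallel, each simple $s$--$t$ path in its underlying undirected graph follows the edge directions. The simple $s$--$t$ paths of the link graph therefore correspond to those of $H$. Consider one of cost $Z\ge1$. Some point $(0,i)$ lies on $Z$ of its combs, so its density is at least $Z$. On the other hand, a grid point $(x,i)$ lies on the comb of $f_j$ only if $x=j$ or $i\in R_j$. It thus lies on at most $1+\max(Z,2)$ combs of the path, and each walk visits it $O(1)$ times. Hence the density is $\Theta(Z)$.

Every tree that spans the terminals contains such a path, of no greater density. By Interference Assumption~\ref{intf:density}, the reduction preserves approximation ratios up to a constant factor.
\end{proof}

The directed case, where a spanning arborescence with a given root is sought, was left open in \cite{HKMT18}. The same theorem limits what can be achieved there.

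\begin{corollary}
If $\NP\not\subseteq\SUBEXP$, then the directed version of {\ourprob} has no polynomial-time $o(h(n))$-approximation, even when the conflict graph is a disjoint union of cliques.
\end{corollary}

\begin{proof}
As before, assume that no $s$--$t$ path has cost $0$. Replace each edge of $H$ by a directed path that has two unlabeled links, and one link labeled $i$ for each coordinate $i$ in which the edge has cost $1$. Add an unlabeled link from $t$ to every node other than $s$ and $t$. Two links conflict if they have the same label.

An arborescence rooted at $s$ contains an $s$--$t$ path, which uses no link leaving $t$. It therefore needs at least as many slots as the cost of that path. Conversely, any $s$--$t$ path extends to a spanning arborescence by adding unlabeled links out of $t$, and this requires no further slots.
\end{proof}

\section{Open Issues}
\label{sec:open}

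Our lower bound suggests three questions about spanning trees.
\begin{itemize}
\item Chordal conflicts: Is $\log n/\log\log n$ also the threshold when $\rho=1$? Our post-neighborhoods contain both options of a clash, and these are non-adjacent.
\item Geometric conflicts: Does a bound of this order hold for disk graphs, or for the SINR model with fixed powers? If not, then geometry offers something that inductive independence does not capture.
\item Weaker assumptions: Does Thm.~\ref{thm:main}(a) follow from $\mathrm{P}\ne\NP$ alone? Each of our stages carries a full copy of $G$, so the reduction runs in polynomial time only for constant $k$.
\end{itemize}

\end{document}
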